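# THE COST OF JUSTIFYING ASSIGNMENTS, AND OPTIMAL TRANSFORMATIONS BETWEEN LEARNING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case query cost of the generic transformations that remove justifying assignments from a learning algorithm. Suppose that the algorithm asks $q$ membership queries on $n$ variables. Replacing the justifying assignments by equivalence queries costs $\Theta(nq)$ queries, and so does passing from a monotone class to its unate class. For a monotone class, removing the justifying assignments outright costs $\Theta(nq/\log q)$ membership queries. The last bound is attained by a new randomized transformation. All lower bounds are unconditional and hold for randomized learners.

**Key words.** learning models, transformations, justifying assignments, membership queries, equivalence queries, lower bounds

**Subject classifications.** 68Q32, 68Q17

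## 1. Introduction

A learner that sees a Boolean function only through membership queries may need exponentially many of them to discover that some variable matters. It is therefore convenient to design an algorithm in two steps. One first assumes that each relevant variable comes with a *justifying assignment*, an input at which flipping that variable changes the output. One then removes the assumption by a generic transformation. The algorithms of Bshouty *et al.* (1992) for read-once formulas over general bases were obtained in this way.

Three transformations for projection closed classes carry the cost of this method. Angluin *et al.* (1993) turned a membership query algorithm for a monotone class into a membership and equivalence query algorithm for its unate class. This is written M(M)→ME(U). Bshouty *et al.* (1994) gave the other two. MJ→ME replaces justifying assignments by equivalence queries, and MJ(U)→M(M) dispenses with them when the target is monotone. All three restart the given algorithm about once per variable, so they multiply its cost by $n$.

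Bshouty *et al.* (1994) asked whether their transformations are optimal, and whether the harder ones can turn an optimal algorithm into an optimal algorithm. Bshouty *et al.* (1993) had saved a factor of $\log n$ in the equivalence queries of MJ→ME, at the price of more membership queries. We know of no earlier lower bound showing that the factor $n$ is needed, and of no general reduction of it. In this paper we answer both questions for the number of queries.

In the first part of the paper we show that MJ(U)→M(M) is not optimal. If the given algorithm asks $q$ queries and the target has $k$ relevant variables, our transformation asks
$$O\big(q+kq/\log q+k\log n\big)$$
queries in expectation. It measures progress by the density of the inputs on which the variables found so far fail to determine the output. Random sampling either exposes a new variable cheaply or shows that this density has fallen by a factor $q^{\Omega(1)}$. The given algorithm is restarted only in the second case. The transformation runs in expected polynomial time when the satisfying assignments of a hypothesis can be counted, as they can for read-once formulas over symmetric and constant fan-in gates.

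In the second part we prove matching lower bounds throughout the range $n^3\le q\le 2^{n/10}$. We first construct a monotone class that is identified with $q$ queries given justifying assignments, and that needs $\Omega(nq/\log q)$ queries without them. We then construct a monotone class that is identified with $q$ membership queries, but whose unate class needs $\Omega(nq)$ membership and equivalence queries. Hence M(M)→ME(U) and MJ→ME are both optimal. In particular, for every $\beta\ge3$, unknown signs can raise the complexity of a class from $n^\beta$ to $n^{\beta+1}$. These bounds apply to all learners, including those designed for the class at hand.

The obstacle to such lower bounds is projection closure. It is easy to hide many objects and to let a justifying assignment point to each of them. But hard-wiring a variable can erase a pointer and leave its object in place, and the base algorithm must then find that object unaided. Our classes are arranged so that all but a constant number of searches become unnecessary, whichever variables are hard-wired.

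Several ingredients come from earlier work. The comparison of the two extreme projections of a monotone function is from Bshouty *et al.* (1994). Binary search for relevant variables appears in Blum *et al.* (1995) and Damaschke (2000). Sampling to avoid repeated calls of an expensive subroutine is in the spirit of Clarkson (1995). The hidden terms in our lower bounds are modeled on the class of Angluin (1988). Bshouty (2017) surveys learning from membership queries.

## 2. Basic Definitions

Functions are Boolean and are defined on $V_n=\{X_1,\dots,X_n\}$. Logarithms are to base 2. We write $|u|$ for the number of ones in $u$, and $[\,\cdot\,]$ for the truth value of a statement. The function $Th_t(u)$ is $[\,|u|\ge t\,]$.

If $P$ is a partial assignment and $A$ is an assignment, then $P/A$ agrees with $P$ where $P$ is defined and with $A$ elsewhere. The *projection* $f_P$ is given by $f_P(A)=f(P/A)$. A class is *projection closed* if it contains all projections of its members.

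The assignment $A_{X\leftarrow c}$ is $A$ with $X$ set to $c$. We say that $A$ is *justifying* for $X$ if $f(A_{X\leftarrow0})\ne f(A_{X\leftarrow1})$, and that $X$ is *relevant* if it has a justifying assignment. For a class $M$ of monotone functions, the *unate class* $U(M)$ is obtained by negating variables in all possible ways. It is projection closed if $M$ is.

**2.1. Identification with queries and justifying assignments.** An algorithm *identifies* a class if it outputs a representation of the target $f$, for every $f$ in the class. A *membership query* returns $f(A)$ for a chosen $A$. An *equivalence query* proposes a hypothesis $e$. The teacher answers "yes" if $e=f$, and otherwise returns an assignment of its choice on which $e$ and $f$ differ. Hypotheses normally belong to the class being learned, and we call the query *improper* if $e$ does not.

An algorithm that *uses justifying assignments* receives a pair $(X,A)$ for each relevant variable $X$, with $A$ justifying for $X$. It must work for every such choice. The algorithms given to a transformation are deterministic. In our lower bounds the learner may be randomized, has unlimited time, and need only succeed with probability $2/3$.

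We use three known results.

**(a)** One membership query at a justifying assignment gives the sign of a variable in a unate function. Hence an algorithm for $M$ yields an algorithm for $U(M)$ that uses justifying assignments and at most $n$ more queries (Bshouty *et al.* 1994, Section 4.1).

**(b)** If a projection closed class is identified with $q$ membership queries and justifying assignments, then it is identified with $O(nq+n^3)$ membership queries and $O(n)$ equivalence queries (Bshouty *et al.* 1994, Section 4.2).

**(c)** Every monotone function of $b$ variables can be identified with at most $\binom b{\lfloor b/2\rfloor}+\binom b{\lfloor b/2\rfloor+1}$ membership queries (Hansel 1966).

There are at most $(2^n+1)^n$ possible sets of justifying assignments. So a class $C$ identified with justifying assignments and $q\ge n^2$ membership queries satisfies
$$|C|\le 2^{q+n^2+n}\le2^{3q}.\tag{2.1}$$

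## 3. Learning Monotone Classes without Justifying Assignments

Let $M$ be a projection closed class of monotone functions. Let AlgMJ identify $M$ using justifying assignments and at most $q\ge2$ membership queries. Any such algorithm for $U(M)$ will do. Let the target $f$ have $k$ relevant variables.

**3.1. Open assignments.** For $V\subseteq V_n$, let $f^V_0$ and $f^V_1$ be the projections that set all variables outside $V$ to 0 and to 1, respectively. Then $f_0^V\le f\le f_1^V$. An assignment $a$ to $V$ is *open* if $f^V_0(a)=0$ and $f^V_1(a)=1$. Two queries decide whether $a$ is open. Let $D(V)$ be the set of open assignments, and let
$$\delta(V)=|D(V)|/2^{|V|}.$$

**Lemma 3.1.**

1. *If $D(V)$ is empty, then $f=f_0^V$.*
2. *If $W\subseteq V$, then $D(V)\subseteq D(W)\times\{0,1\}^{V-W}$. In particular, $\delta(V)\le\delta(W)$.*
3. *Given $a\in D(V)$, we can find a relevant variable outside $V$, and a justifying assignment for it, with $\lceil\log n\rceil$ queries.*

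*Proof.* Part 1 follows from $f_0^V\le f\le f_1^V$. Part 2 follows from $f^W_0\le f^V_0\le f^V_1\le f^W_1$. For part 3, extend $a$ by zeros and raise the variables outside $V$ one at a time. The value of $f$ goes from 0 to 1 along this chain, and binary search finds the step at which it changes. □

**3.2. Outline of the algorithm.** We keep a set $V$ of relevant variables and a set $S$ containing one justifying assignment for each. Two runs of AlgMJ give $f^V_0$ and $f^V_1$, and hence $D(V)$. As $V$ grows, the old open set remains a superset of the new one, in the sense of Lemma 3.1(2). We draw random assignments from this superset and use any open one to enlarge $V$. We run AlgMJ again only when a whole batch of samples fails.

**3.3. Grow and Settle.** The routine *Grow*$(a)$ applies Lemma 3.1(3), and adds the new variable to $V$ and the new pair to $S$.

Call a pair $(X,A)\in S$ *settled* if neither $A_{X\leftarrow0}$ nor $A_{X\leftarrow1}$ is open when restricted to $V$. In that case $f_0^V$, $f$ and $f^V_1$ agree at both assignments, so $A$ is justifying for $X$ in both projections. By Lemma 3.1(2), a settled pair stays settled as $V$ grows.

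*Settle*

1. While $S$ contains an unmarked pair, test with four queries whether it is settled.
2. If it is, mark it. If it is not, call *Grow* on an open assignment found by the test.

When *Settle* returns, $S$ is a valid input to AlgMJ for both $f^V_0$ and $f^V_1$. Every test marks a pair or adds a variable. Thus all calls of *Settle* and *Grow* together ask $O(k\log n)$ queries.

**3.4. The algorithm.** The batch size $s\ge1$ is a parameter.

*SampleToMM*(AlgMJ)

1. Let $V=S=\emptyset$.
2. Do forever:

   (a) Call *Settle*.

   (b) Run AlgMJ on $f_0^V$ and on $f_1^V$. If $D(V)$ is empty, output $f_0^V$ and halt. Otherwise let $W=V$.

   (c) Draw $s$ independent uniform assignments from $D(W)\times\{0,1\}^{V-W}$ and test each of them. If some $a$ among them is open, call *Grow*$(a)$ and repeat step (c).

**3.5. Correctness and complexity.** A *round* is an iteration of step 2 that reaches step (c). A *batch* is one execution of step (c). Fix $0<\varepsilon<1$, and call a batch *unlucky* if it finds no open assignment although $\delta(V)>\varepsilon\,\delta(W)$.

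**Lemma 3.2.** *The algorithm always identifies $f$, and it draws at most $2k$ batches. Each batch is unlucky with probability at most $e^{-\varepsilon s}$, whatever happened before it. If $u$ batches are unlucky, the number of queries is*
$$O\Big(q\Big(1+u+\frac{k}{\log(1/\varepsilon)}\Big)+ks+k\log n\Big).$$

*Proof.* In the first batch of a round we have $V=W$, so all its samples are open. Each round therefore adds a relevant variable, and there are $R\le k$ rounds. The output is correct by Lemma 3.1(1). At most $k$ batches find an open assignment, and exactly one batch in each round does not.

By Lemma 3.1(2), a sample is open with probability $\delta(V)/\delta(W)$. So a batch is unlucky with probability at most $(1-\varepsilon)^s\le e^{-\varepsilon s}$.

The density $\delta$ starts at no more than 1 and never increases. A round that does not end in an unlucky batch multiplies it by at most $\varepsilon$. In step (b) of the last round the density is positive, and so it is at least $2^{-|V|}\ge2^{-k}$. Hence
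$$R\le1+u+k/\log(1/\varepsilon).$$
Step (b) asks at most $2q(R+1)$ queries in all, and step (c) spends at most $4ks$ on its tests. □

**Theorem 3.3.** *Let $M$ be a projection closed class of monotone functions that is identified with $q$ membership queries and justifying assignments. Then $M$ is identified, without error, by a randomized algorithm that asks an expected*
$$O(q+kq/\log q+k\log n)$$
*membership queries on a target with $k$ relevant variables.*

*Suppose also that AlgMJ runs in polynomial time, and that the satisfying assignments of any projection of its output can be counted in polynomial time. Then the new algorithm runs in expected polynomial time.*

*Proof.* Take $s=\lceil\sqrt q\,\rceil$ and $\varepsilon=q^{-1/4}$. The expectation of $u$ is at most $2ke^{-q^{1/4}}=O(k/\log q)$, and Lemma 3.2 gives the query bound.

For the running time, recall that $f_0^W\le f_1^W$. The number of members of $D(W)$ that extend a partial assignment is therefore the count for $f_1^W$ minus the count for $f_0^W$. With these numbers we can test whether $D(W)$ is empty, and we can sample from it one variable at a time (compare Jerrum *et al.* 1986). □

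For a read-once formula over symmetric and constant fan-in gates, the counts are computed gate by gate from the leaves upward.

For polynomial $q\ge n^2$ the same number of queries suffices without randomness. The argument is that of Adleman (1978), and it gives no bound on the running time.

**Corollary 3.4.** *If $q\ge n^2$, then the class $M$ of Theorem 3.3 is identified deterministically with $O(nq/\log n)$ membership queries.*

*Proof.* Take $s=\lceil q/\log n\rceil$, $\varepsilon=n^{-1/2}$ and $u_0=\lceil6\sqrt n\log n\rceil$. For a fixed target,
$$\Pr[u\ge u_0]\le 2^{2n}e^{-\varepsilon su_0}\le2^{2n}e^{-6q}<2^{-3q}.$$
By (2.1), some choice of the random bits gives $u<u_0$ for every target in $M$. Fix that choice and apply Lemma 3.2. □

## 4. Lower Bounds for Transformations

Throughout this section $n$ is sufficiently large and $n^3\le q\le2^{n/10}$. Let $b$ be the largest even number with $10\binom b{b/2}\le q$. Let $L$ be the set of vectors in $\{0,1\}^b$ with exactly $b/2$ ones, and let $N=|L|$. Then
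$$q/40<N\le q/10,\qquad b=\Theta(\log q),\qquad b\le n/4.$$
By (c), any monotone function of $b$ variables can be learned with $2N$ queries. We call this a *scan*.

**4.1. MJ(U)→M(M).** Form $m=\lfloor n/b\rfloor$ disjoint blocks $w_1,\dots,w_m$ of $b$ variables each. For $h=(h_1,\dots,h_m)\in L^m$, define $F_{m+1}=1$ and
$$F_j=Th_{b/2+1}(w_j)\ \vee\ \big([w_j\ge h_j]\wedge F_{j+1}\big).$$
Put $F^h=F_1$. Block $j$ passes control to the next block exactly when $w_j=h_j$. Otherwise the output is $Th_{b/2+1}(w_j)$. Let $M_1$ consist of all projections of these monotone functions.

**Lemma 4.1.** *The class $U(M_1)$ is identified with justifying assignments and at most $q$ membership queries.*

*Proof.* By (a), it is enough to identify a target $g=(F^h)_P$ with $2N$ queries. If there is no relevant variable, one query suffices. Otherwise let $j^*$ be the last block that contains a relevant variable, and let $A$ be the justifying assignment given for such a variable.

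For each $j<j^*$, block $j$ of $P/A$ equals $h_j$. Every variable of this block that $P$ leaves unassigned is relevant. Indeed, flipping it in $A$ makes the output independent of block $j^*$, whereas at $A$ the output depends on that block.

The relevant variables of block $j$ are thus exactly the unassigned ones, and we know how the block acts. It passes control on if these variables agree with $A$. It outputs 1 if they contain more ones than they do in $A$. In all other cases it outputs 0.

When control reaches block $j^*$, the output is a monotone function of that block alone. We learn it by one scan, with the other blocks set as in $A$. □

**Theorem 4.2.** *The class $M_1$ is monotone and projection closed, and $U(M_1)$ is identified with justifying assignments and $q$ membership queries. Every randomized algorithm that identifies $M_1$ with membership queries alone asks $\Omega(nq/\log q)$ of them.*

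*Proof.* It remains to prove the lower bound. Choose $h$ uniformly from $L^m$. By averaging, we may assume that the learner is deterministic, asks at most $Q$ queries, and succeeds with probability at least $2/3$ over $h$.

The vector $h$ is the only point of $L^m$ at which $F^h$ is 1. With one extra query we may therefore assume that a successful learner queries $h$. We strengthen the oracle so that it reports the number of leading blocks of the query that agree with $h$. This number determines the value of $F^h$.

A query *tries* block $j$ if its first $j-1$ blocks are correct and no earlier query had its first $j$ blocks correct. Let $Z_j$ be the number of tries up to and including the first correct one, or $\infty$ if there is none. As long as the tries at block $j$ fail, their values are determined by $h_1,\dots,h_{j-1}$. Hence $\Pr[Z_j\le N/4]\le1/4$.

By Markov's inequality, with probability at least $1/2$ more than $m/2$ blocks have $Z_j>N/4$. For some $h$ this happens and the learner also succeeds. Each query makes at most one failed try, so
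$$Q+1\ge(m/2)(N/4-1)=\Omega(nq/\log q).\qquad\square$$

**4.2. A monotone class with hidden levels.** To force the full factor $n$, each new variable must cost a full search. Our second class uses the same $2b$ variables for all of these searches.

From now on let
$$m=n-2b,\qquad r=\Big\lfloor\frac{N}{2m\lceil\log m\rceil}\Big\rfloor .$$
Thus $m\ge n/2$, $mr\le N/2$ and $mr=\Theta(q/\log n)$. The variables are $x,y\in\{0,1\}^b$ and $z_1,\dots,z_m$. For $Y\subseteq L$, let
$$\varphi_Y(y)=Th_{b/2+1}(y)\vee[y\in Y].$$
This function is monotone.

Choose distinct $h_1,\dots,h_m\in L$ and distinct $v_1,\dots,v_{mr}\in L$. Put $Y_j=\{v_1,\dots,v_{jr}\}$, and define
$$F=Th_{b/2+1}(x)\ \vee\ \bigvee_{j=1}^m\Big([x\ge h_j]\wedge z_1\wedge\dots\wedge z_{j-1}\wedge\big(z_j\vee\varphi_{Y_j}(y)\big)\Big).\tag{4.1}$$
Let $M_2$ consist of all projections of all such functions.

The *row* of a function at $x$ is the function of $(y,z)$ obtained by fixing $x$. The only nonconstant rows of $F$ are those at $h_1,\dots,h_m$.

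**Lemma 4.3.** *The class $M_2$ is identified with at most $9N$ membership queries.*

*Proof.* We begin with an observation on projections. Let $P$ be a partial assignment to $b$ variables, let $E\subseteq L$, and let $E'=\{u:P/u\in E\}$. Comparable members of $E'$ have the same image $P/u$, because $L$ is an antichain. A minimal member of $E'$ is zero on the assigned variables. So $E'$ has at most $|E|$ minimal members, and every member has the same image as any minimal member below it.

Let the target be $g=F_P$. Scan the functions $g(x,\mathbf 0,\mathbf 0)$ and $g(x,\mathbf 1,\mathbf 1)$ of $x$. By monotonicity, this gives all constant rows and the set of $x$ whose rows are not constant. By the observation, it suffices to learn the rows at the minimal members of this set. There are at most $m$ of them, and they correspond to distinct indices $j$. The row with index $j$ has the form
$$T_j\wedge(\zeta_j\vee\psi_j(y)).$$
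Here $T_j$ is the conjunction of the unassigned $z_i$ with $i<j$, the term $\zeta_j$ is $z_j$ or a constant, and $\psi_j$ is the projection of $\varphi_{Y_j}$.

At $y=\mathbf 0$ and at $y=\mathbf 1$, the row is either 0 or a conjunction of variables. Each of these two functions is learned with $m+1$ queries. If they coincide, the row does not depend on $y$, and we know it.

Otherwise call the row *active*. Then $\zeta_j$ is not the constant 1, and the two functions just learned are $T_j\wedge\zeta_j$ and $T_j$. Only $\psi_j$ is still unknown. We can query $\psi_j$ by setting exactly those $z_i$ to 1 that occur in $T_j$.

Suppose that rows $j<j'$ are both active. Then $P$ does not set $z_j$ to 1, since row $j$ is active. It does not set $z_j$ to 0, since row $j'$ is not constant. So $T_{j'}$ has more variables than $T_j$. We can therefore sort the active rows by index, and the functions $\psi_j$ increase in this order.

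Scan $\psi_j$ for the first and the last active row. Wherever these two functions agree, all the others agree with them. They differ on a set of the form $\{y:P/y\in E\}$ with $E\subseteq Y_m$. For each of its at most $mr$ minimal members, binary search finds the first active row at which $\psi_j$ is 1. By the observation, this determines every $\psi_j$.

The total number of queries is at most
$$8N+2m(m+1)+mr\lceil\log m\rceil\le9N.\qquad\square$$

**4.3. A teacher for the unate class.** Choose the sequences $h$ and $v$ and a vector $\sigma\in\{0,1\}^m$ independently and uniformly. Let the target $f\in U(M_2)$ be (4.1) with each $z_j$ replaced by the literal $\ell_j=[z_j=\sigma_j]$.

The teacher is always at some *stage* $j$, initially 0. At stage $j$ it has *published* $h_1,\dots,h_j$ and $\sigma_1,\dots,\sigma_j$. It has also published the members, with their indices, of a set $K$ satisfying $Y_{j-1}\subseteq K\subseteq Y_j$. At stage 0 we take $K=Y_0=\emptyset$. On entering a stage $j\ge1$, it publishes what is needed to have $K=Y_{j-1}$.

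The *public function* $g$ is obtained from $f$ by deleting the terms with index greater than $j$ and replacing $Y_j$ by $K$ in term $j$. It is determined by the published data, it never decreases, and $g\le f$.

*Test*$(x,y,z)$

1. If $x=h_i$ for some $i>j$, and $z$ satisfies $\ell_1,\dots,\ell_{i-1}$, move to stage $i$. This is a *jump* of length $i-j$.
2. Now let $j$ be the current stage. If $j\ge1$, $x=h_j$ and $y\in Y_j-K$, publish $y$. This is a *hit*.

After *Test*$(A)$ we have $g(A)=f(A)$. The teacher answers a membership query $A$ by calling *Test*$(A)$ and returning $g(A)$. It answers an equivalence query $e$ by repeating the following step until it has replied.

*Answer*$(e)$

1. If $e\ne g$, let $A$ be the lexicographically first assignment with $e(A)\ne g(A)$, and call *Test*$(A)$. If $e(A)\ne g(A)$ still holds, return $A$.
2. Else, if $K\ne Y_j$, publish the first unpublished $v_i$. This is a *gift*.
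3. Else, if $j<m$, move to stage $j+1$. This is an *advance*.
4. Else, reply "yes".

All replies are truthful. A test in step 1 that does not end the query changes $g$, so it contains a jump or a hit. Consequently $Q$ queries cause at most $Q+m+mr$ tests.

After a gift or an advance we have $e\le g\le f$ and $e\ne g$, so the next test ends the query. Each query therefore causes at most one gift.

**Lemma 4.4.** *Only an improper equivalence query can cause a gift.*

*Proof.* At a gift we have $e=g$ and $|K|<jr\le N/2$. The row of $g$ at $h_j$ is
$$\ell_1\wedge\dots\wedge\ell_{j-1}\wedge(\ell_j\vee\varphi_K(y)).$$
Suppose that $g\in U(M_2)$. Then this row arises, by hard-wiring and negating variables, from some
$$z_1\wedge\dots\wedge z_{i-1}\wedge(z_i\vee\varphi_{Y'}(y)),\qquad |Y'|=ir.$$

Each variable of $y$ is 0 in half of the members of $L$, and hence in some member of $L-K$. Raising it there raises $\varphi_K$. So no variable of $y$ has been hard-wired or negated.

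The rows at $y=\mathbf 0$ and $y=\mathbf 1$ are conjunctions that differ by the literal on $z_j$. Hence $i=j$, and then $Y'=K$. This contradicts $|K|<jr$. □

The next lemma shows that jumps and hits are rare. To avoid conditioning on failed tests, we sum over the possible times of the successful ones.

**Lemma 4.5.** *Fix a deterministic learner that causes at most $T\le mN/100$ tests. With probability $1-o(1)$, its jumps have total length less than $m/2$ and it has fewer than $mr/4$ hits.*

*Proof.* We treat jumps first. Fix $v$. A *schedule* lists test numbers $\tau_1<\dots<\tau_p\le T$ and lengths $d_1,\dots,d_p\ge1$. For a given schedule, consider the fictitious interaction in which a jump of length $d_a$ is forced at test $\tau_a$, for each $a$, and no other jump occurs.

In this interaction, everything that happens up to and during stage $j$ depends only on $h_1,\dots,h_j$ and $\sigma_1,\dots,\sigma_j$. A forced jump of length $d$ from stage $j$ satisfies the condition in step 1 of *Test* only if the tested point guesses $h_{j+d}$ and $d-1$ unpublished bits of $\sigma$. Given the past, this has probability at most
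$$2^{1-d}/(N-m)\le2^{2-d}/N.$$
Whether it happened is determined by the data that the jump publishes. If the real interaction has the given schedule, then it coincides with the fictitious one and all these guesses are correct. So the schedule has probability at most $\prod_a(2^{2-d_a}/N)$.

Let $J$ be the total length of the real jumps. Summing over schedules gives
$$\mathbf E\big[(3/2)^J\big]\le\Big(1+\sum_{d\ge1}(3/2)^d\,\frac{2^{2-d}}N\Big)^T=\Big(1+\frac{12}N\Big)^T\le e^{0.12m}.$$
Hence $\Pr[J\ge m/2]\le(2/3)^{m/2}e^{0.12m}\le e^{-0.08m}$.

For hits, fix $h$ and $\sigma$ instead, and let $p=\lceil mr/4\rceil$. A schedule now specifies the test numbers of the first $p$ hits. For each of them it also specifies which of the $r$ new indices of the current stage is hit. There are at most $\binom Tp r^p$ schedules.

Consider the interaction in which the specified $v_i$ are published at the specified tests, and no other hit occurs. It depends on $v$ only through the published entries. Given the past, an unpublished $v_i$ is uniform on at least $N-mr\ge N/2$ points. So it equals the tested $y$ with probability at most $2/N$. As before, the probability of at least $p$ real hits is at most
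$$\binom Tp\Big(\frac{2r}N\Big)^p\le\Big(\frac{2eTr}{pN}\Big)^p\le\Big(\frac{8e}{100}\Big)^p=o(1).\qquad\square$$

**4.4. M(M)→ME(U) and MJ→ME.** We can now prove the second lower bound.

**Theorem 4.6.** *There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $q$ with $n^3\le q\le2^{n/10}$, there is a projection closed monotone class $M$ over $V_n$ such that:*

1. *$M$ is identified with $q$ membership queries.*
2. *$U(M)$ is identified with $q$ membership queries and justifying assignments.*
3. *Every randomized algorithm that identifies $U(M)$ with membership and equivalence queries asks at least $cnq$ queries in total. This holds even if up to $cq/\log n$ of its equivalence queries may be improper.*

*Proof.* Take $M=M_2$. Since $9N+n\le q$, parts 1 and 2 follow from Lemma 4.3 and (a).

For part 3, choose $c$ so that $cnq\le mN/200$ and $cq/\log n\le mr/4$. Suppose that an algorithm meets both allowances. By averaging, we obtain a deterministic learner that meets them and that succeeds with probability at least $2/3$ on the random target and teacher of Section 4.3. Submit its output as one more equivalence query. The number of tests is then at most
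$$mN/200+1+m+mr\le mN/100.$$

Suppose that the learner succeeds. The teacher then reaches stage $m$ with $K=Y_m$. If the jumps have total length $J$, there are $m-J$ advances. Every advance out of a stage $j\ge1$ requires $r$ hits or gifts during that stage, and so does the final "yes". There are therefore at least $(m-J)r$ hits and gifts together.

A correct hypothesis is proper, so Lemma 4.4 bounds the number of gifts by $mr/4$. It follows that either $J\ge m/2$ or there are more than $mr/4$ hits. By Lemma 4.5 this has probability $o(1)$, a contradiction. □

By (a) and (b), Theorem 4.6 is tight for both transformations.

**4.5. Improper queries.** The allowance in Theorem 4.6(3) cannot be raised by more than a constant factor. This follows from a variant of the halving algorithm (Littlestone 1988; compare Bshouty *et al.* 1993).

Let $C$ satisfy (2.1), let $t\ge2$, and keep the set of members of $C$ that are consistent with the answers so far. If at some assignment each answer would eliminate at least a $1/t$ fraction of this set, ask a membership query there. Otherwise propose the majority vote of the set. A counterexample then leaves less than a $1/t$ fraction.

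This method asks $O(tq)$ membership queries and $O(1+q/\log t)$ equivalence queries. With $t=\sqrt n$, it identifies $C$ with $O(\sqrt n\,q)$ queries in total, of which $O(q/\log n)$ are improper.

## 5. Conclusions

For $n^3\le q\le2^{n/10}$, the worst-case query cost of M(M)→ME(U) and of MJ→ME is $\Theta(nq)$, for deterministic and randomized learners alike. The cost of MJ(U)→M(M) is $\Theta(nq/\log q)$ for randomized learners. When $q$ is polynomial in $n$, this is also its deterministic cost.

Optimal base algorithms can indeed yield optimal target algorithms. Our base algorithms for $U(M_1)$ and $U(M_2)$ are optimal up to a constant factor, since otherwise Theorem 3.3 or (b) would contradict our lower bounds. Applying those same transformations to them gives algorithms that meet the lower bounds.

These results concern queries, and they concern the worst case over classes. A particular class may lose much less. We have not shown that the bound of Theorem 3.3 is attainable in polynomial time without the counting assumption. For superpolynomial $q$, we also leave a gap between $\Omega(nq/\log q)$ and $O(nq/\log n)$ in the deterministic cost of MJ(U)→M(M).

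## References

L. Adleman, Two theorems on random polynomial time. *Proc. 19th Ann. Symp. Found. Comput. Sci.* (1978), 75–83.

D. Angluin, Queries and concept learning. *Machine Learning* **2** (1988), 319–342.

D. Angluin, L. Hellerstein, and M. Karpinski, Learning read-once formulas with queries. *J. Assoc. Comput. Mach.* **40** (1993), 185–210.

A. Blum, L. Hellerstein, and N. Littlestone, Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. System Sci.* **50** (1995), 32–40.

N. H. Bshouty, Exact learning from an honest teacher that answers membership queries. arXiv:1706.03935 (2017).

N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar, Asking questions to minimize errors. *Proc. 6th Ann. Conf. Comput. Learning Theory* (1993), 41–50.

N. H. Bshouty, T. R. Hancock, and L. Hellerstein, Learning Boolean read-once formulas with arbitrary symmetric and constant fan-in gates. *Proc. 5th Ann. Workshop Comput. Learning Theory* (1992), 1–15.

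N. H. Bshouty, T. R. Hancock, L. Hellerstein, and M. Karpinski, An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity* **4** (1994), 37–61.

K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. *J. Assoc. Comput. Mach.* **42** (1995), 488–499.

P. Damaschke, Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning* **41** (2000), 197–215.

G. Hansel, Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris* **262** (1966), 1088–1090.

M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43** (1986), 169–188.

N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** (1988), 285–318.
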